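# The price of a single reliability measure in multi-label classification with a reject option

Claude

*Autonomous unpublished manuscript*

## Abstract

A reject option is usually implemented by thresholding one reliability measure, so that whatever is rejected under a small annotation budget is also rejected under a larger one. For expected losses this costs nothing. For the F measure, Pillai, Fumera and Roli left open the design of an effective reliability measure. We study how good any such measure can be. The classifier is fixed, F is computed from expected counts, and the measure may be randomised and may depend on the data distribution. We ask for the smallest factor γ such that, in every problem, one measure attains every attainable accuracy at no more than γ times the optimal annotation cost. When individual decisions are rejected, under the browsing cost model, the answer is exactly 4/3 for micro F, and exactly 4 for macro F with an unrestricted number of classes. When whole samples are rejected, it lies between 4/3 and 1.53 for micro F, and no finite factor exists for macro F, even with two classes. The measure proposed by Pillai et al. has no finite factor even with one class.

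**Keywords:** Multi-label classification, Reject option, F measure, Incremental optimisation

## 1. Introduction

When automatic annotation of a large collection is not accurate enough, part of the work is passed to human operators. The time they will have is often unknown in advance. It is therefore convenient to sort the items once, by a reliability measure, and to let the operators start from the least reliable ones. The same sorted list yields a whole accuracy-rejection curve.

Pillai, Fumera and Roli [1] formalised the reject option for multi-label (ML) problems. They considered four settings: accuracy is the micro or the macro F measure, and one rejects either individual decisions or whole samples. For rejection of samples they defined the best reliability measure as the one that is most accurate at every rejection rate. They observed that the contribution of a sample to F depends on the other samples, proposed heuristic measures, and left the design of better ones open [1, Sects. 4.3 and 5.3].

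In this paper we ask how far such measures can be improved. We give the designer full knowledge of the distribution, and allow randomisation. We then compare a single measure with rules that are optimised separately for each budget, for the same fixed classifier. We call *price* the worst-case factor by which annotation cost must grow in order to reach the same accuracy. Table 1 gives our results.

| | Rejection of decisions | Rejection of samples |
|---|---|---|
| Micro F | exactly 4/3 | between 4/3 and 1.53 |
| Macro F | exactly 4 | infinite |

*Table 1: The price of a single reliability measure. All lower bounds use constant annotation times. The bound 4/3 needs one class, the infinite price needs two, and 4 is approached as the number of classes grows. The upper bounds hold under both the exact and the approximated cost models of [1].*

After reviewing earlier work in Sect. 2, we define the price in Sect. 3. Micro F is treated in Sect. 4, where we also show that the measure of [1] can exceed the optimal cost by an arbitrary factor. Macro F is treated in Sect. 5. Contributions and limitations are discussed in Sect. 6. Three auxiliary properties are proved in the appendices.

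## 2. Background

### 2.1. Reliability measures

In single-label problems with an expected loss, one measure is optimal at all rejection rates. It is the maximum posterior for the 0/1 loss [2], and it is given by the conditional risk for a general loss and an arbitrary fixed classifier [3]. With constant annotation times, the price is thus 1.

The F measure is a ratio of sums. Discarding a given number of terms so as to maximise such a ratio takes linear time [4], and the optimal sets for different numbers need not be nested [5]. Berardi et al. [6] studied rankings of documents for human validation under $F_1$, and showed experimentally that ranking by confidence can be improved upon. In their setting the corrected labels are included in F. Nguyen and Hüllermeier [7] derived optimal partial abstention for the sample-wise F measure. To our knowledge, the loss caused by using one ranking for all budgets has not been bounded for micro or macro F.

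### 2.2. Nested solutions and online bidding

The general tool for building nested solutions is to take unions of optimal solutions whose costs grow geometrically [8, 9]. Its limits are described by the online bidding problem. A set of bids $\mathcal B\subseteq\{1,\dots,N\}$ is *γ-competitive* if, for each $T\in\{1,\dots,N\}$, it contains a bid $b\ge T$, and the bids up to the smallest such $b$ sum to at most $\gamma T$. We will use the following known result.

**Bidding bound** [8, Theorem 4 of the extended abstract]. *For every $\gamma<4$ there is an $N$ for which no set of bids is γ-competitive.*

Doubling attains the factor 4, and the optimal randomised factor is $\mathrm e\approx2.718$ [8]. The latter is the best bound that we know how to obtain for micro F from these general results. Our bounds 4/3 and 1.53 need different arguments.

## 3. A framework for evaluating reliability measures

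### 3.1. Rejection rules and performance measures

**Problems.** Fix $\beta\in(0,\infty)$. A problem consists of a distribution of $(X,Y)$, with $Y\in\{-1,+1\}^N$, a classifier $g$ without a reject option, and annotation times. Let $\eta_k(x)=P[Y_k=+1\mid x]$. The expected number of true positives and the expected weighted error of the $k$-th decision are

$$
(a_k(x),e_k(x))=\begin{cases}(\eta_k(x),\,1-\eta_k(x)),& g_k(x)=+1,\\ (0,\ \beta^2\eta_k(x)),& g_k(x)=-1.\end{cases}
$$

An *item* $z$ is a pair $(x,k)$ under rejection of decisions, and a sample $x$ under rejection of samples. We write $a(z),e(z)$ for its counts, summed over classes in the latter case. A *rule* is a measurable function $\rho(z)\in[0,1]$, the probability of rejecting $z$. Rules are compared up to null sets.

**Classification accuracy.** As in [1], only non-rejected decisions count. Let $TP_k=\mathbb E[(1-\rho)a_k]$ and $E_k=\mathbb E[(1-\rho)e_k]$, and define the *error ratios*

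$$
\lambda_k(\rho)=\frac{E_k}{TP_k},\qquad \lambda(\rho)=\frac{\sum_kE_k}{\sum_kTP_k}.
$$

The micro F measure is $F^m=(1+\lambda/(1+\beta^2))^{-1}$. The measure $F_k$ of class $k$ is the same function of $\lambda_k$, and the macro F measure is $F^M=\frac1N\sum_kF_k$. We set $0/0=0$, so that F equals 1 when there are no errors. None of our lower bounds depends on this convention.

**Manual annotation cost.** Item $z$ has an expected annotation time $c(z)$. For decisions we use the browsing model, $c(x,k)=t_p\eta_k(x)+t_n(1-\eta_k(x))$, with $t_p,t_n>0$. For samples, $c$ may be any measurable function bounded above and away from zero, which includes the tagging model. Both cases include constant times.

Let $m$ be the finite measure on items obtained by weighting the probability of $x$ by $c(z)$. The cost of a rule is $C(\rho)=\int\rho\,dm$. We use the standard linearisation of a ratio [10, 11]: for $0\le\lambda<\infty$,

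$$
\lambda(\rho)\le\lambda\iff\int(1-\rho)\,\ell_\lambda\,dm\le0,\qquad\text{where }\ \ell_\lambda=\frac{e-\lambda a}{c}.\tag{1}
$$

### 3.2. Efficiency of a reliability measure

A *reliability measure* is a real function $R(z,\xi)$, where $\xi$ is uniform on $[0,1]$ and is drawn independently for each item. Its *threshold rules* are $\sigma(z)=P_\xi[R(z,\xi)<t]$.

Fix one of the four settings. A rule $\sigma$ *γ-matches* a rule $\rho$ if $F(\sigma)\ge F(\rho)$ and $C(\sigma)\le\gamma\,C(\rho)$. A reliability measure is *γ-efficient* if every rule is γ-matched by one of its threshold rules. The *price* of the setting is the infimum of the values γ for which every problem has a γ-efficient measure.

A *chain* is a family of rules that is totally ordered pointwise. The threshold rules of a measure form a chain. The following converse is proved in Appendix A.

**Property 1.** *Suppose that, for every finite set of rules, some chain contains a γ-match for each of them. Then a γ-efficient reliability measure exists.*

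When applying Property 1 we can discard a rule if the empty rule, or another remaining rule, is at least as accurate and no more costly. For micro F it therefore suffices to consider rules $\rho_1,\dots,\rho_n$ whose error ratios $\lambda^{(i)}$ and costs $t_i$ satisfy

$$
\infty>\lambda^{(1)}>\dots>\lambda^{(n)},\qquad 0<t_1<\dots<t_n.\tag{2}
$$

Writing $\ell_i=\ell_{\lambda^{(i)}}$, we then have $\ell_1(z)\le\dots\le\ell_n(z)$ for every item.

## 4. Bounds for the micro F measure

### 4.1. Lower bounds

Both examples in this section have one class and constant annotation times, so they apply to all four settings. There are three points $x_0,x_1,x_2$, with $g(x_0)=g(x_2)=+1$ and $g(x_1)=-1$. We set $\eta(x_0)=1$ and $\eta(x_2)=1/2$. Probabilities are given as unnormalised weights, which does not affect ratios of counts or of costs.

**Proposition 1.** *For every $\gamma<4/3$ there is a one-class problem, with constant annotation times, that has no γ-efficient reliability measure.*

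*Proof.* For small $\delta>0$, give the points weights $\delta^2,1,2$, and let $\beta^2\eta(x_1)=\delta^2(1-\delta)$. A rule with rejection probabilities $r=(r_0,r_1,r_2)$ has

$$
TP=\delta^2(1-r_0)+(1-r_2),\qquad E=\delta^2(1-\delta)(1-r_1)+(1-r_2),\qquad C\ge r_1+2r_2 .
$$

Rejecting only $x_1$ costs 1 and gives error ratio $1/(1+\delta^2)$. A rule $r$ that is at least as accurate satisfies $(1+\delta^2)E\le TP$, which implies $r_2\ge(1-\delta)(1-r_1)$.

Rejecting only $x_2$ costs 2 and gives error ratio $1-\delta$. A rule $r'$ that is at least as accurate satisfies $E\le(1-\delta)TP$, which implies $r_2'\ge1-\delta$.

Suppose that $r$ and $r'$ belong to one chain and γ-match these two rules. If $r\ge r'$, then $\gamma\ge2(1-\delta)$. If $r\le r'$, then

$$
\gamma\ge r_1+2(1-\delta)(1-r_1),\qquad 2\gamma\ge r_1+2(1-\delta).
$$

Adding these gives $3\gamma\ge4(1-\delta)$. Both cases are impossible for small δ. ∎

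The loss is not caused by a poor classifier. At error ratio λ the better prediction is $+1$ exactly when $\eta$ exceeds $1/(1+\beta^2+\lambda)$. For small δ, the classifier $g$ follows this rule for all $\lambda\in[1-\delta,1]$.

Consider now the measure of [1, Eq. 20], with exact expected counts: $R(x)=(a(x)+A)/(e(x)+B)$. The choice of constants suggested in [1, Eq. E.15] makes $B/A$ the error ratio $\lambda_0$ without rejections.

**Proposition 2.** *For every γ there is a one-class problem, with constant annotation times, on which this measure is not γ-efficient for any $A,B>0$ with $B/A=\lambda_0$.*

*Proof.* Take $M>2\gamma$ and $0<\varepsilon<\min\{\beta^2,1/(M(M+1))\}$. Give the points weights $(M+1)\varepsilon$, $M$ and $2$, and let $\beta^2\eta(x_1)=\varepsilon$. Then

$$
\lambda_0=\frac{1+M\varepsilon}{1+(M+1)\varepsilon}\in(1-\varepsilon,1),\qquad \frac1R-\lambda_0=\frac{e-\lambda_0a}{a+A}.
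$$

The last expression equals $\varepsilon/A$ at $x_1$, and is strictly smaller at the other points. A threshold rule of cost below $M$ therefore rejects nothing outside $x_1$. Its error ratio is at least $1/(1+(M+1)\varepsilon)>M/(M+1)$. On the other hand, rejecting only $x_2$ attains $M/(M+1)$ at cost 2. ∎

### 4.2. Rejection of decisions

Here the problem reduces to one in the plane. For $Q\in\mathbb R_+^2$, let $|Q|$ be the sum of its coordinates. The following property is proved in Appendix B.

**Property 2.** *Let $\Omega_1\supseteq\dots\supseteq\Omega_n$ be closed, convex, upward closed subsets of $\mathbb R^2_+$. Let $P_i\in\Omega_i$ have $|P_i|=t_i$, where $0<t_1<\dots<t_n$. Then there are points $Q_1\le\dots\le Q_n$ with $Q_i\in\Omega_i$ and $|Q_i|=\frac43t_i$.*

**Proposition 3.** *For micro F and rejection of decisions, under the browsing cost model, every problem has a 4/3-efficient reliability measure. The price is therefore exactly 4/3.*

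*Proof.* Take rules as in (2). Pool the decisions of all classes. Order the positive ones by increasing posterior η, and the negative ones by decreasing η. The derivative of $\ell_\lambda$ with respect to η is $-(t_p+\lambda t_n)/c^2$ for a positive decision, and $\beta^2t_n/c^2$ for a negative one. Hence every $\ell_i$ is non-increasing along both orders.

For $Q=(u,v)\in\mathbb R_+^2$, let $\sigma_Q$ reject an initial segment of cost $u$ in the first order, and one of cost $v$ in the second. Ties are split uniformly, and an order is rejected entirely if its total cost is smaller than the amount allowed. Writing $\ell^+,\ell^-$ for positive and negative parts, define

$$
\Omega_i=\Big\{Q:\ \int(1-\sigma_Q)\,\ell_i^+\,dm\le\int\ell_i^-\,dm\Big\}.
$$

The left-hand side is continuous, convex and non-increasing in $Q$. So $\Omega_i$ is closed, convex and upward closed. The sets decrease with $i$, because $\ell_i$ increases.

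Let $P_i$ record the costs that $\rho_i$ spends on positive and on negative decisions. For given costs, initial segments remove the largest amount of $\ell_i^+$. Together with (1), this gives $P_i\in\Omega_i$.

Take the points $Q_i$ of Property 2, and set $\sigma_i=\sigma_{Q_i}\,I[\ell_i>0]$, where $I$ is the indicator function. Both factors increase with $i$, so these rules form a chain. They satisfy $C(\sigma_i)\le\frac43t_i$ and $\int(1-\sigma_i)\ell_i\,dm\le0$. Property 1 gives the required measure, and Proposition 1 gives the lower bound. ∎

### 4.3. Rejection of samples

A sample combines several decisions, so its counts $(a,e)$ no longer lie on two ordered families. We use duality instead. For positive weights $w_i,\nu_i$ and a vector $\ell\in\mathbb R^n$, define

$$
S(\ell)=\min_{0\le j\le n}\Big(\sum_{i\le j}w_i\ell_i+\sum_{i>j}\nu_i\Big).\tag{3}
$$

An item is charged $w_i\ell_i$ if it is accepted at the $i$-th operating point, and $\nu_i$ if it is rejected. Then $S$ is its least total charge when rejection is irreversible. The next property bounds $S$ by a charge in which each choice is made separately. It is the main technical result of the paper, and is proved in Appendix C.

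**Property 3.** *Let $\gamma=1.53$. For all positive $w_1,\dots,w_n$ and $\nu_1,\dots,\nu_n$ there are $\kappa_1,\dots,\kappa_n\ge0$ such that*

$$
S(\ell)\le\sum_{i=1}^n\min\{\gamma\nu_i,\ \kappa_i\ell_i\}\qquad\text{for all real }\ell_1\le\dots\le\ell_n.\tag{4}
$$

**Proposition 4.** *For micro F and rejection of samples, with annotation times bounded above and away from zero, every problem has a 1.53-efficient reliability measure. The price therefore lies in $[4/3,\,1.53]$.*

*Proof.* Take rules as in (2), and let $\gamma=1.53$. As $\sigma_1\le\dots\le\sigma_n$ range over all rules, the vectors

$$
\Big(\int(1-\sigma_i)\ell_i\,dm,\ \ C(\sigma_i)-\gamma t_i\Big)_{i=1}^n
$$

form a convex subset of $\mathbb R^{2n}$. It is compact, since the set of rules is weak-* compact. By (1) and Property 1, it suffices to show that it meets the non-positive orthant.

If it does not, separation gives $w_i,\nu_i\ge0$ such that

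$$
\sum_i\int\big[w_i(1-\sigma_i)\ell_i+\nu_i\sigma_i\big]\,dm>\gamma\sum_i\nu_it_i
$$

for all $\sigma_1\le\dots\le\sigma_n$. By compactness we can take all weights positive. Let $j(z)$ be the smallest minimiser in (3) for the vector $\ell(z)=(\ell_i(z))_i$, and choose $\sigma_i(z)=I[i>j(z)]$. This yields $\int S(\ell(z))\,dm>\gamma\sum_i\nu_it_i$.

A minimum of two numbers is at most any convex combination of them. Hence (4) and (1) give

$$
\int S(\ell(z))\,dm\le\sum_i\Big[\gamma\nu_i\int\rho_i\,dm+\kappa_i\int(1-\rho_i)\ell_i\,dm\Big]\le\gamma\sum_i\nu_it_i,
$$

a contradiction. The lower bound is Proposition 1. ∎

## 5. Bounds for the macro F measure

### 5.1. Rejection of decisions

The accuracy constraint is no longer linear: a class may gain almost nothing until nearly all its errors are rejected. This makes the problem as hard as deterministic online bidding. The upper bound below is the doubling strategy, and the lower bound follows the pattern of the reduction used for medians in [8].

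**Proposition 5.** *For macro F and rejection of decisions, every problem has a 4-efficient reliability measure. For every $\gamma<4$ there is a problem, with constant annotation times and sufficiently many classes, that has no γ-efficient one.*

*Proof of the upper bound.* Consider finitely many rules of positive cost. For each integer $j$ such that some of them have cost in $(2^{j-1},2^j]$, let $\rho^j$ be the most accurate of those. With $i$ ranging over such integers, put $\Lambda_k^j=\min_{i\le j}\lambda_k(\rho^i)$ and

$$
\sigma^j(x,k)=I\big[e_k(x)>\Lambda^j_k\,a_k(x)\big]\ \max_{i\le j}\rho^i(x,k).
$$

If $\Lambda_k^j=\infty$, set $\sigma^j(x,k)=0$. These rules form a chain, and $C(\sigma^j)<2^{j+1}$.

Suppose that $\Lambda_k^j$ is finite and is attained by $\rho^i$. On class $k$, we have $\sigma^j\ge\rho^i$ where $e_k-\Lambda_k^ja_k$ is positive, and $\sigma^j=0$ elsewhere. Therefore

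$$
\mathbb E[(1-\sigma^j)(e_k-\Lambda_k^ja_k)]\le\mathbb E[(1-\rho^i)(e_k-\Lambda_k^ja_k)]\le0 .
$$

Thus $\lambda_k(\sigma^j)\le\Lambda_k^j\le\lambda_k(\rho^j)$ for every class. It follows that $\sigma^j$ 4-matches each given rule with cost in $(2^{j-1},2^j]$, and Property 1 applies.

*Proof of the lower bound.* Choose $\delta\in(0,1)$ with $\gamma'=\gamma/(1-\delta)<4$. Take $N$ from the bidding bound for $\gamma'$. Below, ε tends to zero, and implied constants may depend on $N,\beta,\delta$. The problem has the following points:

- $x_0$, of weight $8N$, where every class has posterior $\varepsilon^N$;
- for each $k$, a point $x_k$ of weight $k$, where $\eta_k=1/3$;
- for each $k$, a point $x_k'$ of weight $\varepsilon^{2N+1-k}$, where $\eta_k=1$.

All other posteriors are zero. The only positive decisions of $g$ are $(x_k',k)$.

Let $\rho_T$ reject only the decision $(x_T,T)$. It has cost $T$, and $F_T(\rho_T)=\Theta(\varepsilon^{N+1-T})$.

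Say that a rule *clears* class $k$ if it rejects $(x_k,k)$ with probability at least $1-\delta$. A class that is not cleared has $F_k=O(\varepsilon^{N+1})$. A rule of cost at most $4N$ rejects each $(x_0,k)$ with probability at most $1/2$, so it has $F_k=O(\varepsilon^{N+1-k})$ for every $k$. If such a rule clears no class $k\ge T$, then $F^M=O(\varepsilon^{N+2-T})$. For small ε it is thus less accurate than $\rho_T$.

Suppose that a chain contains a γ-match for each $\rho_T$, and let $D_T$ be the set of classes cleared by that match. These sets are totally ordered by inclusion, and

$$
\max D_T\ge T,\qquad\sum_{k\in D_T}k\le\gamma'T .
$$

Let $\mathcal B=\{\max D_T:1\le T\le N\}$. Because the sets are nested, every bid not exceeding $\max D_T$ belongs to $D_T$. Hence $\mathcal B$ is $\gamma'$-competitive, contrary to the choice of $N$. ∎

### 5.2. Rejection of samples

Rejecting a sample to remove the errors of one class can also remove the true positives of another. No constant increase of the budget repairs this, even if a substantial loss of accuracy is tolerated.

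**Proposition 6.** *Consider macro F and rejection of samples. For every $\gamma\ge1$ and $d<1/4$ there is a two-class problem, with constant annotation times, and two rules $\rho,\rho'$, such that no reliability measure has threshold rules $\sigma,\sigma'$ with*

$$
C(\sigma)\le\gamma C(\rho),\quad F^M(\sigma)\ge F^M(\rho)-d,\qquad C(\sigma')\le\gamma C(\rho'),\quad F^M(\sigma')\ge F^M(\rho')-d.
$$

*In particular, the price is infinite.*

*Proof.* Use unit annotation times and the following distribution, with $\varepsilon\to0$.

| Point | Probability | $\eta_1$ | $g_1$ | $\eta_2$ | $g_2$ |
|---|---|---|---|---|---|
| $x_1$ | $\varepsilon^2$ | $1/3$ | $-1$ | $1$ | $+1$ |
| $x_2$ | $\varepsilon$ | $0$ | $-1$ | $1/3$ | $-1$ |
| $x_3$ | $\varepsilon^5\beta^2/(1+\beta^2)$ | $1$ | $+1$ | $0$ | $-1$ |
| $x_0$ | the remainder, $P_0$ | $\varepsilon^5$ | $-1$ | $\varepsilon^3$ | $-1$ |

If $x_i$ is accepted with probability $s_i$, then

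$$
F_1=\frac{s_3}{s_3+P_0s_0+s_1/(3\varepsilon^3)},\qquad
F_2=\frac{(1+\beta^2)s_1}{(1+\beta^2)s_1+\beta^2\big(s_2/(3\varepsilon)+\varepsilon P_0s_0\big)} .
$$

Let ρ reject only $x_1$, and let $\rho'$ reject only $x_2$. Their costs are $\varepsilon^2$ and ε. Their macro F values tend to $1/4$ and $1/2$.

Let $\sigma,\sigma'$ be comparable rules that satisfy the two cost bounds. Both have $s_0=1-o(1)$, and hence $F_1\le1/2+o(1)$. The rule σ has $s_2\ge1-\gamma\varepsilon$, so $F_2(\sigma)=O(\varepsilon)$.

If σ has $s_1>\varepsilon^2$, then also $F_1(\sigma)\le3\varepsilon$. So σ violates its accuracy requirement.

Otherwise σ has $s_1\le\varepsilon^2$. If $\sigma'\ge\sigma$, then $\sigma'$ also has $s_1\le\varepsilon^2$. If $\sigma'\le\sigma$, then $\sigma'$ has $s_2\ge1-\gamma\varepsilon$. In both cases $F_2(\sigma')=O(\varepsilon)$. Thus $F^M(\sigma')\le1/4+o(1)$, and $\sigma'$ violates its requirement. ∎

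## 6. Discussion and contributions

This work makes two contributions to the question left open in [1].

(i) For micro F, a measure that is best at every budget need not exist, but a nearly best one always does. The unbounded overhead of the heuristic of [1] can be reduced to 53% for rejection of samples, whatever the number of classes. No measure can guarantee an overhead below one third. For rejection of decisions, one third is the exact value.

(ii) For macro F, the two rejection strategies behave differently. Decisions can be ranked once, at the optimal factor 4. For samples, no ranking has a finite guarantee. A method with such a guarantee must let the order of the samples depend on the budget.

These are worst-case results. The example of Proposition 1 has a nearly flat accuracy-cost curve, and those of Sect. 5 have very rare classes. The upper bounds are existence results for a known distribution. On a finite set of items, with finitely many accuracy targets, the best chain for micro F can be computed by linear programming using (1). We have not analysed the effect of estimating posteriors.

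One constant remains undetermined: the price for micro F under rejection of samples. The proof of Proposition 4 uses only the monotonicity of $\ell_\lambda(z)$ in λ. We do not know whether its linearity can be exploited to lower 1.53 to 4/3.

## Appendix A. From chains to reliability measures

*Proof of Property 1.* The set of rules is compact in the weak-* topology of $L^\infty(m)$. Cost and expected counts are continuous in this topology. Each F measure is upper semicontinuous: as a function of $(TP,E)$, the ratio that defines it is continuous except at $(0,0)$, where it takes its maximum value. So the set $\mathcal M(\rho)$ of γ-matches of a rule ρ is compact.

Consider the product of the sets $\mathcal M(\rho)$ over all rules ρ. The condition that two given coordinates be comparable is closed. By assumption, any finitely many of these conditions can be satisfied together. By Tychonoff's theorem they can all be satisfied. Hence one chain contains a γ-match for every rule.

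Add the rules 0 and 1 to this chain, and take its closure in $L^1(m)$. The distance between comparable rules is the difference of their costs. The result is therefore a chain whose costs form a closed set. Filling the gaps by linear interpolation gives a chain $(\sigma_t)_{0\le t\le C(1)}$ with $C(\sigma_t)=t$.

Let $R(z,\xi)$ be the infimum of the rational $t\in[0,C(1)]$ with $\xi<\sigma_t(z)$, or $C(1)$ if there is none. Then $P_\xi[R(z,\xi)<t]$ is the supremum of $\sigma_{t'}(z)$ over rational $t'<t$. This equals $\sigma_t(z)$ almost everywhere. ∎

## Appendix B. Rejection of decisions: monotone paths in the plane

*Proof of Property 2.* Let $T_i=\frac43t_i$. We first treat a pair $i<j$. Put $\theta=\min\{1,t_j/(3t_i)\}$ and

$$
Q=\theta P_i+(1-\theta)P_j\in\Omega_i,\qquad Q'=\theta P_i+P_j\in\Omega_j .
$$

Then $Q\le Q'$ and $|Q'|\le T_j$. If $\theta=1$, then $|Q|=t_i$. Otherwise

$$
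|Q|=\frac43t_j-\frac{t_j^2}{3t_i}=T_i-\frac{(t_j-2t_i)^2}{3t_i}\le T_i .
$$

Increase $Q'$ until $|Q'|=T_j$, and then move $Q$ towards $Q'$ until $|Q|=T_i$. This preserves the order and both memberships.

For each $i$, the set $\{u\in[0,T_i]:(u,T_i-u)\in\Omega_i\}$ is a non-empty closed interval $[l_i,h_i]$. Comparing the two coordinates of $Q$ and $Q'$ shows that

$$
l_i\le h_j,\qquad l_j-(T_j-T_i)\le h_i\qquad(i<j).
$$

Define $u_i=\max_j\big[l_j-(T_j-T_i)^+\big]$. The inequalities above give $l_i\le u_i\le h_i$. As a function of $T_i$, this maximum is non-decreasing and 1-Lipschitz. Hence both coordinates of $Q_i=(u_i,T_i-u_i)$ are non-decreasing in $i$. ∎

## Appendix C. Rejection of samples: construction of the dual weights

We prove Property 3. Set $\alpha=0.53$, so that $\gamma=1+\alpha$, and denote the right-hand side of (4) by $H(\ell)$. Write $W_j=\sum_{i\le j}w_i$ and $V_j=\sum_{i\le j}\nu_i$. For a subset of the real line, $|\cdot|$ is its length.

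The construction uses a one-sided maximal function. The identity behind Step 3 is the classical formula for the idle time of a single-server queue [12], a form of Riesz's rising sun lemma [13].

**Step 1. Reduction to one block.** The vertices of the least concave majorant of the points $(W_j,V_j)$, $0\le j\le n$, cut the indices into consecutive blocks with decreasing slopes. In a block of slope $h$, every initial segment has $\sum\nu_i\le h\sum w_i$, and every final segment has $\sum\nu_i\ge h\sum w_i$.

Given a non-decreasing ℓ, consider the minimum (3) for each block separately. Find the first block, if any, whose last entry is at least its slope. In every earlier block (in every block, if there is none), all entries are below the slope. The minimum there is attained by using $w_i\ell_i$ throughout. In every later block all entries exceed the slope, and the minimum is attained by using $\nu_i$ throughout.

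These choices combine into a single choice of $j$ in (3). Thus $S(\ell)$ is at most the sum of the block minima, and it suffices to prove (4) for one block. After rescaling $w$, ν and ℓ, we may assume

$$
W_n=V_n=1,\qquad W_j\ge V_j\quad\text{for all }j.\tag{C.1}
$$

**Step 2. A scalar inequality.** Let $p_0=2\alpha/\gamma<1$, and define the continuous non-increasing function

$$
f(p)=\begin{cases}\alpha/p_0^2=\gamma^2/(4\alpha),&0\le p\le p_0,\\ \alpha/p^2,&p_0\le p\le1,\\ \alpha,&p\ge1.\end{cases}
$$

Since $\gamma<4\alpha$, we have $f<\gamma$. We claim that

$$
\Psi(y):=\int_0^y\big(\gamma-yf(p)\big)^+dp\le\alpha\qquad\text{for all }y>0.\tag{C.2}
$$

For $y\le4\alpha/\gamma$ the positive part can be dropped, and integration gives

$$
\Psi(y)=\begin{cases}\gamma y-\gamma^2y^2/(4\alpha),&y\le p_0,\\ \alpha,&p_0\le y\le1,\\ \alpha y(2-y),&1\le y\le4\alpha/\gamma.\end{cases}
$$

Each expression is at most α. For $y\ge\gamma/\alpha$ the integrand vanishes.

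In the remaining range, put $\omega=\gamma/\alpha=153/53<2.887$ and $x=\sqrt{y/\omega}\in[p_0,1]$. The integrand is positive exactly for $p>x$, so

$$
\Psi(y)=\gamma(1-x)^2+(y-1)(\gamma-\alpha y)=\alpha\big[(\sqrt{\omega y}-1)^2-(y-1)^2\big].
$$

Here $\sqrt{\omega y}\ge2$. Since $0.776^2+0.63^2<1$, the Cauchy–Schwarz and arithmetic-geometric mean inequalities give

$$
1+\sqrt{1+(y-1)^2}\ \ge\ 1.146+0.63\,y\ \ge\ \sqrt{2.88792\,y}\ \ge\ \sqrt{\omega y}.
$$

The bracket is therefore at most 1, which proves (C.2).

**Step 3. The maximal function.** Let $J_i=(V_{i-1},V_i]$. We identify a vector $q$ with the step function $q(t)=q_i$ for $t\in J_i$. Define

$$
\pi(t)=\min_{0\le u<i}\frac{t-V_u}{W_i-W_u}\qquad(t\in J_i).
$$

Taking $u=0$ and using (C.1) shows that $0<\pi(t)\le1$.

Fix $j$ and numbers $0\le q_{j+1}\le\dots\le q_n$. Set $D(V_j)=0$ and

$$
D(t)=t-V_j-\sum_{j<r\le i}w_rq_r\qquad(t\in J_i,\ i>j).
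$$

This function rises with slope 1, and all its jumps are downwards. Call $t$ a *record* if $D(t)$ exceeds all earlier values. The total length of the records up to any time equals the maximum of $D$ up to that time. Moreover, $t\in J_i$ is a record exactly when

$$
t-V_u>\sum_{u<r\le i}w_rq_r\qquad\text{for all }j\le u<i .
$$

Because $q$ is non-decreasing, this holds whenever $\pi(t)>q_i$. Therefore

$$
\big|\{t\in(V_j,1]:\pi(t)>q(t)\}\big|\le\max_{j\le i\le n}\Big[V_i-V_j-\sum_{j<r\le i}w_rq_r\Big].\tag{C.3}
$$

If we start from index 0 and all $q_r$ equal $p$, the records are exactly the points with $\pi(t)>p$. So, for every $j$,

$$
\big|\{t\in(0,V_j]:\pi(t)\le p\}\big|=pW_j-b_j(p),\qquad b_j(p)=\max_{0\le u\le j}\big[p(W_j-W_u)-(V_j-V_u)\big].\tag{C.4}
$$

The function $b_j$ is non-negative, non-decreasing and convex. By (C.1), $b_j(1)=W_j-V_j$.

**Step 4. The weights.** Define

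$$
\kappa_i=\int_{J_i}f(\pi(t))\,dt,\qquad K_j=\sum_{i\le j}\kappa_i .
$$

For $0<\pi\le1$ we have $f(\pi)=\alpha+2\alpha\int_{p_0}^1I[\pi\le p]\,p^{-3}dp$. Also $2\alpha\int_{p_0}^1p^{-2}dp=1-\alpha$. Hence (C.4) gives

$$
W_j-K_j=\alpha(W_j-V_j)+2\alpha\int_{p_0}^1b_j(p)\,p^{-3}\,dp\ \ge0 .\tag{C.5}
$$

By the definition of $\kappa_i$,

$$
H(\ell)\ge\int_0^1\min\{\gamma,\ \ell(t)f(\pi(t))\}\,dt.\tag{C.6}
$$

**Step 5. Flattening the first entries.** For $\theta\ge\ell_1$, let $\ell^\theta$ have entries $\max\{\ell_i,\theta\}$. Call θ *admissible* if the minimum defining $S(\ell^\theta)$ is attained at some $j$ with $j=0$ or $\ell_j\le\theta$. The admissible values form a closed set. It contains $\max\{\ell_1,1\}$, since $j=0$ is then a minimiser by (C.1). Let θ be the least admissible value.

For $\ell_1\le\theta'<\theta$, let $i$ be the number of entries of ℓ that are at most $\theta'$. All minimisers for $\ell^{\theta'}$ exceed $i$. So the right derivative of $S(\ell^{\theta'})$ with respect to $\theta'$ is $W_i$. That of $H(\ell^{\theta'})$ is at most $K_i$, and $K_i\le W_i$ by (C.5). Both functions are continuous and piecewise linear, so

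$$
H(\ell)-S(\ell)\ge H(\ell^\theta)-S(\ell^\theta).
$$

Replacing ℓ by $\ell^\theta$, we may assume that (3) has a minimiser $j$ with $\ell_1=\dots=\ell_j=\theta$. Then

$$
S(\ell)=\theta W_j+1-V_j.\tag{C.7}
$$

We now bound the integral in (C.6) on each side of $V_j$.

**Step 6. The part before $V_j$.** We show that

$$
\int_0^{V_j}\min\{\gamma,\theta f(\pi(t))\}\,dt\ \ge\ \theta W_j-\alpha(W_j-V_j).\tag{C.8}
$$

This is trivial for $j=0$, so let $j\ge1$. Comparing $j$ with each $u<j$ in (3) gives $\theta(W_j-W_u)\le V_j-V_u$. Thus $b_j(\theta)=0$, and $\theta\le V_j/W_j\le1$. Since $f<\gamma$, the left-hand side of (C.8) equals $\theta K_j$. It remains to prove

$$
\theta(W_j-K_j)\le\alpha(W_j-V_j).
$$

For $\theta\le0$ this follows from (C.1) and (C.5). For $\theta=1$, the function $b_j$ vanishes on $[0,1]$, and both sides are zero. For $0<\theta<1$, monotonicity and convexity give

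$$
b_j(p)\le(W_j-V_j)\,\frac{(p-\theta)^+}{1-\theta}\qquad(0\le p\le1).
$$

Since $\int_\theta^1(p-\theta)p^{-3}dp=(1-\theta)^2/(2\theta)$, equation (C.5) yields

$$
W_j-K_j\le\alpha(W_j-V_j)\Big(1+\frac{1-\theta}\theta\Big)=\frac{\alpha(W_j-V_j)}\theta,
$$

as required.

**Step 7. The part after $V_j$.** We show that

$$
\int_{V_j}^1\big(\gamma-\ell(t)f(\pi(t))\big)^+dt\le\alpha(1-W_j).\tag{C.9}
$$

This is trivial for $j=n$, so let $j<n$. Comparing $j$ with each $i>j$ in (3) gives

$$
V_i-V_j\le\sum_{j<r\le i}w_r\ell_r.\tag{C.10}
$$

In particular $\ell_{j+1}>0$, and so all later entries are positive.

Fix $s\in(0,\gamma)$. For $r>j$, let $q_r$ be the length of $\{p\in[0,\ell_r]:\ell_rf(p)\ge s\}$. This set is either empty or equal to $[0,q_r]$, and it grows with $r$. For $t\in J_r$, the inequality $\ell_rf(\pi(t))<s$ therefore implies $\pi(t)>q_r$. By (C.3) and (C.10),

$$
\big|\{t\in(V_j,1]:\ell(t)f(\pi(t))<s\}\big|\ \le\ \sum_{r>j}w_r(\ell_r-q_r)\ =\ \sum_{r>j}w_r\,\big|\{p\in[0,\ell_r]:\ell_rf(p)<s\}\big| .
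$$

Integrating over $s\in(0,\gamma)$ bounds the left-hand side of (C.9) by $\sum_{r>j}w_r\Psi(\ell_r)$. Now (C.2) gives (C.9).

Finally, (C.6), (C.8) and (C.9) give

$$
H(\ell)\ \ge\ \theta W_j-\alpha(W_j-V_j)+\gamma(1-V_j)-\alpha(1-W_j)\ =\ \theta W_j+1-V_j .
$$

By (C.7) the last expression is $S(\ell)$, which proves Property 3. ∎
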